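\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Largest Additive Rate Gain of Combinatorial Message Sharing for Multiple Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The combinatorial message sharing (CMS) scheme of Viswanatha, Akyol and Rose for $L$ descriptions has a shared codebook for each set of two or more descriptions. We ask how many bits these codebooks can save. Fix $L$, and consider all finite-alphabet sources of entropy at most $h$ and all distortion measures. We show that deleting a given family of shared codebooks raises the minimum sum rate of the single-letter region (with time sharing) by $N\log_2h+O(1)$ bits in the worst case, where $N$ is the sum of the sizes of the deleted sets. Hence the largest gain of CMS over the Venkataramani--Kramer--Goyal scheme is $L(2^{L-1}-2)\log_2h+O(1)$, and that of Zhang--Berger over El Gamal--Cover is $2\log_2h+O(1)$. The lower bound uses a uniform source with specially designed distortion measures, at distortions for which CMS achieves the entire rate region. It continues to hold when random binning and the remaining Sperner set codebooks of Shirani and Pradhan are allowed.
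\end{abstract}

\section{Introduction}

In the multiple descriptions (MD) problem, a source is encoded into $L$ messages, and each subset of the messages must yield a reconstruction of prescribed quality. Zhang and Berger (ZB) \cite{ZB} found that the two-description region of El Gamal and Cover (EC) \cite{EC} grows when one codeword is repeated in both descriptions. Venkataramani, Kramer and Goyal (VKG) \cite{VKG} kept one such codeword in their scheme for general $L$. Viswanatha, Akyol and Rose gave every set $S$ of at least two descriptions its own shared codebook. They proved in \cite{VAR11} that this scheme, combinatorial message sharing (CMS), improves strictly on VKG for $L>2$, and extended the conclusion to further sources in \cite{VAR16}. Shirani and Pradhan \cite{SP} introduced Sperner set coding (SSC), which uses binning and still more codebooks, and showed that none of its codebooks is redundant.

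These results show that shared codebooks help, but they leave open how much. The explicit gains known to us are small. For instance, Brolin, Chen and Liu \cite{BCL} recently found an example in which ZB is optimal and EC is not, and computed a sum-rate gap of about $0.061$ bits. Can the gain be arbitrarily large? If so, how fast does it grow, and do the contributions of the $2^L-L-1$ shared codebooks add up? We answer these questions for the worst case over finite sources and distortion measures. For fixed $L$ and sources of entropy at most $h$, the codebook of $S$ is worth $\log h+O(1)$ bits for each description in $S$, and these amounts add over any family of codebooks.

The logarithm is that of the strong functional representation lemma of Li and El Gamal \cite{LE}, which strengthens \cite{HJMR,BG}. Its sharp constant is given in \cite{Li26}. The closest quantitative result we know is the one-shot ZB bound \cite[Theorem 3]{LE}, whose sum rate carries five logarithmic terms. A logarithmic upper bound on the gap between EC and ZB can be deduced from it. We obtain the exact coefficient for every $L$ and every family of codebooks. Most of the work lies in the converse, which must cover all choices of auxiliary variables and must show that different codebooks cannot share one logarithmic penalty. Section II defines the regions and recalls the tools. Section III states and proves the result.

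\section{Formal Definitions and Prior Results}

Let $\cL=\{1,\dots,L\}$ with $L\ge2$, and let $\cJ=\{S\subseteq\cL:|S|\ge2\}$. The source is iid with generic variable $X$. Description $l$ has rate $R_l$. For each nonempty $K\subseteq\cL$, decoder $K$ receives the descriptions in $K$ and must attain expected distortion at most $D_K$ under a finite-valued, nonnegative single-letter measure $d_K$. We write $(R,D)$ for the tuple of all rates and distortions, and abbreviate the subscript $\{l\}$ to $l$. All alphabets are finite and logarithms are to base 2. Inside an entropy, a set of random variables stands for the tuple of its members.

\subsection{CMS with a Prescribed Family of Codebooks}

CMS uses shared variables $V_S$ ($S\in\cJ$), base variables $U_l$ ($l\in\cL$) and refinement variables $U_K$ ($K\in\cJ$). The codebook of each variable is generated conditionally on the codewords of its \emph{parents}:
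\begin{align*}
\pa(V_S)&=\{V_T:T\supsetneq S\},\\
\pa(U_K)&=\{V_S:S\cap K\ne\emptyset\}\cup\{U_{K'}:\emptyset\ne K'\subsetneq K\}.
\end{align*}
Decoder $K$ knows $C_K=\{U_K\}\cup\pa(U_K)$. A set $C$ of variables is \emph{closed} if it contains the parents of its members. For such a set let
\[
\alpha(C)=\sum_{W\in C}H(W|\pa(W))-H(C|X).
\]
Each variable $W$ has a rate $r(W)\ge0$, which is zero for refinement variables, and $r(C)=\sum_{W\in C}r(W)$. The tuple $(R,D)$ is achievable \cite{VAR16} if, for some functions $\psi_K$,\footnote{In \cite{VAR16}, (\ref{eq:cover}) is imposed only on closed sets to which no refinement variable can be added. This is equivalent, since such an addition leaves $r$ unchanged and does not decrease $\alpha$.}
\begin{align}
r(C)&\ge\alpha(C)\quad\text{for all closed }C,\label{eq:cover}\\
R_l&\ge r(U_l)+\sum_{S\in\cJ:\,l\in S}r(V_S),\label{eq:rate}\\
D_K&\ge\E\,d_K(X,\psi_K(C_K)).\label{eq:dist}
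\end{align}

For $\cF\subseteq\cJ$, an \emph{$\cF$-assignment} is a choice of the auxiliary variables in which $V_S$ is constant for all $S\notin\cF$. Let $\RD_\cF$ be the closed convex hull of the tuples satisfying (\ref{eq:cover})--(\ref{eq:dist}) for some $\cF$-assignment. Then $\RD_\cJ$ is the CMS region and $\RD_{\{\cL\}}$ is the VKG region. For $L=2$ both equal the ZB region, and $\RD_\emptyset$ is the EC region. Let $R_\cF(D)$ be the minimum of $\sum_lR_l$ over $(R,D)\in\RD_\cF$. Our object of study is
\[
\Delta_{\cF,\cG}(h)=\sup\,\bigl(R_\cF(D)-R_\cG(D)\bigr),
\]
where the supremum is over all sources with $H(X)\le h$, all distortion measures, and all feasible $D$. Feasibility means that $D_K\ge\E\min_{\hat x}d_K(X,\hat x)$ for all $K$. Taking $U_l=X$ and all other variables constant shows that then
\begin{equation}
R_\cG(D)\le L\,H(X)\quad\text{for every }\cG.\label{eq:trivial}
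\end{equation}

We will use the standard corner point description of such regions (compare \cite{Wang}). List the nonempty subsets $T$ of $\cL$ so that each follows its strict supersets. Replace $T$ by $V_T$, or by $U_l$ if $T=\{l\}$. Insert each refinement variable $U_K$ just after the last of the $U_l$, $l\in K$, with smaller $K$ first when several go in the same place. We call the result $W_1,W_2,\dots$ an \emph{encoding order}. Every variable in it follows its parents. With $W^{i-1}=(W_1,\dots,W_{i-1})$, the \emph{cost} of $W_i$ is
\[
c(W_i)=H(W_i|\pa(W_i))-H(W_i|X,W^{i-1})\ge0.
\]
Set $r(V_S)=c(V_S)$, and let $r(U_l)$ be the total cost of $U_l$ and the refinement variables inserted just after it. Equality in (\ref{eq:rate}) then defines the \emph{successive rate vector} of the order.

\begin{lem}\label{lem:corner}
For fixed auxiliary variables, $R$ satisfies (\ref{eq:cover}) and (\ref{eq:rate}) for some $r$ if and only if it dominates a convex combination of successive rate vectors.
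\end{lem}
\begin{proof}
Successive rates satisfy $r(C)\ge\sum_{W\in C}c(W)\ge\alpha(C)$ for closed $C$, because conditioning reduces entropy. This gives one direction.

For the other, let $R,r$ be feasible and take weights $\mu_l\ge0$. List the sets as $T_1,T_2,\dots$ by decreasing $\mu(T)=\sum_{l\in T}\mu_l$, putting larger sets first in ties. Let $C^{(i)}$ be the initial segment of the resulting encoding order through $T_i$ and its refinement variables. Taking the weight after the last set to be zero, summation by parts gives
\begin{align*}
\sum_l\mu_lR_l&\ge\sum_i\bigl(\mu(T_i)-\mu(T_{i+1})\bigr)r(C^{(i)})\\
&\ge\sum_i\bigl(\mu(T_i)-\mu(T_{i+1})\bigr)\alpha(C^{(i)}).
\end{align*}
The successive rate vector of this order attains the last value. The separating hyperplane theorem finishes the proof.
\end{proof}

The earlier formulation \cite{VAR11} imposes the covering conditions one layer at a time, given the preceding layers. Summing these conditions over the layers gives (\ref{eq:cover}). They are met by the successive rates of any order that lists the sets by decreasing size, and the proof above with $\mu_l=1$ shows that such an order minimizes the sum rate. So $R_\cF(D)$ is the same in both formulations.

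\subsection{Schemes with Binning}

Our converse applies to a wider class of schemes. A \emph{binned assignment} consists of finitely many auxiliary variables, a real number $t(W)$ for each of them, numbers $b_l\ge0$, and sets $C_K$ of these variables for $K\subseteq\cL$. The sets $C_K$ increase with $K$, and $C_\emptyset$ is independent of $X$. Put $t(C)=\sum_{W\in C}t(W)$ and $C_K^\circ=\bigcup_{l\in K}C_l$. The assignment \emph{supports} $(R,D)$ if (\ref{eq:dist}) holds and
\begin{align}
t(C)&\le H(C|X),\label{eq:b1}\\
H(C_l)-t(C_l)&\le R_l-b_l,\label{eq:b2}\\
H(C_K|C_K^\circ)-t(C_K\setminus C_K^\circ)&\le\sum_{l\in K}b_l.\label{eq:b3}
\end{align}
These are required for all $l$, all nonempty $K$, and all $C$ formed from the sets $C_K$ by unions and intersections.

The assignment \emph{lacks} $S\in\cJ$ if every nonconstant variable in $\bigcap_{l\in S}C_l$ also belongs to $C_{\cL\setminus S}$. For $\cE\subseteq\cJ$, let $\cB_\cE$ be the closed convex hull of the tuples supported by binned assignments that lack every $S\in\cE$. Then
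\begin{equation}
\RD_\cF\subseteq\cB_\cE\quad\text{whenever }\cE\cap\cF=\emptyset.\label{eq:incl}
\end{equation}
To see this, take an $\cF$-assignment and put $t(W)=H(W|\pa(W))-r(W)$, $b_l=0$ and $C_\emptyset=\emptyset$. Condition (\ref{eq:b1}) is (\ref{eq:cover}), while (\ref{eq:b2}) and (\ref{eq:b3}) follow from the chain rule and (\ref{eq:rate}). Moreover, $\bigcap_{l\in S}C_l=\{V_T:T\supseteq S\}$, and each $V_T$ with $T\supsetneq S$ lies in $C_{\cL\setminus S}$.

SSC \cite[Definition 9]{SP} also belongs to this class. It has a variable $W_{\mathcal M}$ for each nontrivial Sperner family $\mathcal M$ on $\cL$, and $W_{\mathcal M}\in C_K$ when $K$ contains a member of $\mathcal M$. Let $t(W_{\mathcal M})$ be $H(W_{\mathcal M})$ minus the codebook rate. Let $b_l$ be the total bin rate that description $l$ spends on variables outside $C_l$. The covering bounds of SSC give (\ref{eq:b1}). In its packing bounds, a decoder is credited with the bin indices that it receives, and the bound at decoder $l$ is (\ref{eq:b2}). To get (\ref{eq:b3}), add the packing bounds of the decoders $K'\subseteq K$ in order of increasing size, each conditioned on those of its variables that lie in $C_K^\circ$ or have already been counted. Finally, if $\mathcal M$ contains $\{l\}$ for all $l\in S$, then its other members are disjoint from $S$. Hence SSC lacks $S$ as soon as the single variable indexed by $\{\{l\}:l\in S\}$, the counterpart of $V_S$, is made constant.

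\subsection{Two Standard Tools}

The strong functional representation lemma \cite[Theorem 1]{LE} states the following. For any finite pair $(Y,V)$ there is a finite $Z$, independent of $Y$, such that $V$ is a function of $(Y,Z)$ and $H(V|Z)\le I+\log(1+I)+4$, where $I=I(Y;V)$. Now let $P$ be a function of $Y$. Apply the lemma for each value of $P$, collect the resulting seeds as independent coordinates of $Z$, and use Jensen's inequality. This gives such a representation with
\begin{equation}
H(V|P,Z)\le c+\log(1+c)+4,\quad c=I(Y;V|P).\label{eq:sfrl}
\end{equation}

We also use the Donsker--Varadhan inequality in the form
\begin{equation}
\E f(Y,B)\le I(Y;B)+\log\max_b\E\,2^{f(Y,b)},\label{eq:dv}
\end{equation}
where the last expectation is under the marginal law of $Y$.

\section{Proof of the Logarithmic Gain}

\begin{thm}\label{thm:main}
Let $\cF,\cG\subseteq\cJ$, and suppose that $\cE=\cG\setminus\cF$ is nonempty. Put $N_l=|\{S\in\cE:l\in S\}|$ and $N=\sum_lN_l=\sum_{S\in\cE}|S|$.

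(i) For every finite source and all distortion measures, $(R,D)\in\RD_\cG$ implies $(\tilde R,D)\in\RD_\cF$, where
\begin{equation}
\tilde R_l=R_l+N_l\bigl(\log(1+R_l)+4\bigr).\label{eq:upper}
\end{equation}

(ii) For every integer $M\ge1$ there are a uniform source, distortion measures and a tuple $(R^*,D^*)\in\RD_\cG$, depending only on $L,\cG,M$, with the following properties. First, $\sum_lR_l^*\le H(X)\le L2^LM$. Second, the rates achievable at $D^*$ by arbitrary codes are exactly those with $R_l\ge R_l^*$ for all $l$. Third, every $(R,D^*)\in\cB_\cE$, and so every $(R,D^*)\in\RD_\cF$, satisfies
\begin{equation}
\sum_lR_l\ge\sum_lR_l^*+N(\log M-4L-9).\label{eq:lower}
\end{equation}

(iii) For all $h\ge1$,
\[
\bigl|\Delta_{\cF,\cG}(h)-N\log h\bigr|\le N(6L+9).
\]
The same holds if the constraint $H(X)\le h$ in the definition of $\Delta$ is replaced by $\log|\mathcal X|\le h$, or by $R_\cG(D)\le h$.
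\end{thm}

For CMS against VKG, $N=L(2^{L-1}-2)$, which is $6$ for $L=3$ and $24$ for $L=4$. For ZB against EC, $N=2$. We prove (i) first. We then establish two lemmas, describe the example, and prove (ii) and (iii).

\medskip
\textbf{Proof of (i)}: The right side of (\ref{eq:upper}) is continuous, increasing and concave in $R_l$, and $\RD_\cF$ is closed, convex and closed upward. By Lemma \ref{lem:corner}, it is therefore enough to treat the successive rate vector $R$ of a $\cG$-assignment with encoding order $W_1,W_2,\dots$.

We will make each deleted variable deterministic and move it into the base layer. A retained variable may then lose some of its parents. We replace it by a table with one entry for each value of its parents, in the manner of the substitution lemma of \cite{Wang}.

For $W_i=V_S$ with $S\in\cE$, let $Z_S$ be the seed in (\ref{eq:sfrl}) for $Y=(X,W^{i-1})$ and $P=\pa(V_S)$. Note that $c$ in (\ref{eq:sfrl}) is then $c(V_S)$. Draw $X$ and the coordinates of $Z=(Z_S)_{S\in\cE}$ independently. Then generate the $W_i$ in order, together with new variables $W_i'$, as follows.
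\begin{itemize}
\item If $W_i=V_S$ with $S\in\cE$, compute it from $(X,W^{i-1},Z_S)$ and let $V_S'$ be constant. For $S\notin\cG$, both $V_S$ and $V_S'$ are constant.
\item If $W_i=V_S$ with $S\in\cG\cap\cF$, draw it from its conditional law given $(X,W^{i-1})$. Let $V_S'$ be a table indexed by the possible values $\pi$ of $\pa(V_S)$. Its entry at the actual value of $\pa(V_S)$ is $V_S$. Every other entry is drawn independently from the law of $V_S$ given $\pa(V_S)=\pi$.
\item If $W_i=U_K$, draw it from its conditional law given $(X,W^{i-1})$, and let $U_K'=(U_K,\pa(U_K))$.
\end{itemize}
All draws use fresh randomness. Since $Z_S$ is not used before its own step, $X$ and the $W_i$ have their original joint law, and (\ref{eq:sfrl}) holds for each $S\in\cE$. By induction, $(X,Z,W'^{\,i-1})$ determines $W^{i-1}$.

Given $Z=z$, the source has its original law and the primed variables form an $\cF$-assignment. Decoder $K$ can compute its old reconstruction from $U_K'$. Take the successive rate vector of this assignment in the same order, and average rates and distortions over $z$. The resulting tuple lies in $\RD_\cF$ and has the old distortions. Its averaged costs are
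\[
c'(W_i')=H(W_i'|\pa(W_i'),Z)-H(W_i'|X,Z,W'^{\,i-1}),
\]
where the parents of a primed variable are primed.

For a table $V_S'$, put $H_0=\sum_\pi H(V_S|\pa(V_S)=\pi)$. Entry $\pi$ has the law of $V_S$ given $\pa(V_S)=\pi$, so the first term is at most $H_0$. The second term equals
\[
H_0-H(V_S|\pa(V_S))+H(V_S|X,W^{i-1}).
\]
Hence $c'(V_S')\le c(V_S)$.

For $U_K'$, the second term is $H(U_K|X,W^{i-1})$. Therefore
\[
c'(U_K')\le c(U_K)+H(\pa(U_K)|\pa(U_K'),Z).
\]
If $|K|\ge2$, the last entropy is zero, since the $U'_{K'}$ with $K'\subsetneq K$ contain all of $\pa(U_K)$. If $K=\{l\}$, expand it by the chain rule over the sets $S\ni l$ in order of decreasing size. A retained $V_S$ is determined by its table and its parents. So the entropy is at most
\[
\sum_{S\in\cE:\,l\in S}H(V_S|\pa(V_S),Z_S).
\]
Description $l$ no longer pays $c(V_S)$ for these $S$. By (\ref{eq:sfrl}), its rate grows by at most $\log(1+c(V_S))+4$ for each of them. Since $c(V_S)\le R_l$, this proves (i). \hfill$\square$

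\medskip
\textbf{The prefix distortion}: For $y,a\in\{0,1\}^M$, let $\Lambda(y,a)$ be the length of their longest common prefix, and let $\rho(y,a)=M-\Lambda(y,a)$. This distortion is modeled on the example of Braverman and Garg \cite{BG}, in which a prefix of random length is revealed. Put $\lambda=\log(1+M/2)$. For every $a$,
\begin{equation}
\sum_y2^{-\rho(y,a)}=1+\sum_{k=1}^M2^{k-1}2^{-k}=2^\lambda.\label{eq:part}
\end{equation}
The next lemma shows that the saving $\lambda$ is lost by any quantizer that is nearly deterministic given nearly independent side information.

\begin{lem}\label{lem:prefix}
Let $Y$ be uniform on $\{0,1\}^M$, let $A$ take values in $\{0,1\}^M$, and let $B$ be any finite random variable. Put $\eta=I(Y;B)+H(A|Y,B)$. Then
\begin{align}
I(Y;A)+\E\rho(Y,A)&\ge M-\lambda,\label{eq:p1}\\
I(Y;A,B)+\E\rho(Y,A)&\ge M-\log(1+\eta)-6.\label{eq:p2}
\end{align}
\end{lem}
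\begin{proof}
The first bound is (\ref{eq:dv}) with $f=-\rho$, together with (\ref{eq:part}).

For the second, write $\Lambda=\Lambda(Y,A)$ and $g=\E\Lambda-I(Y;A,B)$. We must show that $g\le\log(1+\eta)+6$, and we may assume $g>0$. Since $(A,\Lambda)$ determines $\Lambda$ bits of $Y$, we have $H(Y|A,B)\le H(\Lambda|A,B)+M-\E\Lambda$. Thus $g\le H(\Lambda|A,B)$.

For $P(a|b)>0$ let $\ell(a,b)=\lceil-\log P(a|b)\rceil$, and write $\ell=\ell(A,B)$. As $g>0$,
\begin{equation}
\E\ell\le H(A|B)+1\le\E\Lambda+H(A|Y,B)+1.\label{eq:ell}
\end{equation}
Let $f(y,b)=\max_a(\Lambda(y,a)-\ell(a,b))^+$, the maximum being over $a$ with $P(a|b)>0$. For fixed $b$ and integers $k\ge1$, the union bound gives
\[
\Pr\{f(Y,b)\ge k\}\le\sum_a2^{-\ell(a,b)-k}\le2^{-k}.
\]
So $\E\,2^{f(Y,b)/2}\le\sum_{k\ge0}2^{-k/2}<4$. By (\ref{eq:dv}), $\E(\Lambda-\ell)^+\le2I(Y;B)+4$. Together with (\ref{eq:ell}), this gives
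\[
\E|\Lambda-\ell|=\E(\ell-\Lambda)+2\E(\Lambda-\ell)^+\le4\eta+9.
\]
An integer variable with mean absolute value at most $m$ has entropy at most $\log(2e(1+m))$: allow one bit for the sign, and compare the magnitude with a geometric law. Hence
\[
g\le H(\Lambda-\ell)\le\log\bigl(2e(4\eta+10)\bigr)\le\log(1+\eta)+6.\qedhere
\]
\end{proof}

\textbf{Consequences of covering and packing}: The first inequality below limits what a joint decoder can learn. The second says that randomness on which several side decoders agree must either come from variables that they all decode, or be paid for in excess rate.

\begin{lem}\label{lem:sub}
Suppose that a binned assignment supports $(R,D)$. If $X=(X',X'')$ and $K\neq\emptyset$, then
\begin{equation}
I(X';C_K|X'')\le\sum_{l\in K}\bigl(R_l-I(X'';C_l)\bigr).\label{eq:s1}
\end{equation}
For $S\in\cJ$, $B=\bigcap_{l\in S}C_l$ and any finite random variable $A$,
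\begin{equation}
H(A|X,B)\le\sum_{l\in S}\bigl(H(A|C_l)+R_l-I(X;C_l)\bigr).\label{eq:s2}
\end{equation}
\end{lem}
\begin{proof}
On the lattice of sets for which (\ref{eq:b1}) holds, define
\[
\sigma(C)=H(C|X'')-t(C),\quad\tau(C)=H(A,C|X)-t(C).
\]
Both functions are submodular. By (\ref{eq:b1}), $\sigma(C)\ge I(X';C|X'')\ge0$ and $\tau(C)\ge H(A|X,C)\ge0$. Hence both are subadditive under unions and under intersections. Using (\ref{eq:b3}) for the first of the following inequalities, we get
\begin{gather*}
\sigma(C_K)\le\sigma(C_K^\circ)+\sum_{l\in K}b_l\le\sum_{l\in K}\bigl(\sigma(C_l)+b_l\bigr),\\
\tau(B)\le\sum_{l\in S}\tau(C_l).
\end{gather*}
Finally, (\ref{eq:b2}) gives $\sigma(C_l)+b_l\le R_l-I(X'';C_l)$ and $\tau(C_l)\le H(A|C_l)+R_l-I(X;C_l)$.
\end{proof}

\textbf{The example}: We first give the idea for $L=2$. Both side decoders must approximate the same $M$-bit string under $\rho$. Each must also report a tag that depends on its own approximation, and the central decoder must report both tags for a single approximation. This costs nothing extra if the side decoders agree, and about $M$ bits if they do not. Without a shared codebook, they can agree cheaply only on a nearly deterministic quantization. By Lemma \ref{lem:prefix}, each description then loses about $\log M$ bits. Our tags are affine authentication codes \cite{GMS,WC}.

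In general, identify $\{0,1\}^M$ with the field $\mathbb F$ of $2^M$ elements, and let $\cG(l)=\{S\in\cG:l\in S\}$. The source $X=(X_T)_{\emptyset\ne T\subseteq\cL}$ has independent components:
\begin{itemize}
\item for $S\in\cG$, $X_S$ is uniform on $\mathbb F$;
\item for $l\in\cL$, $X_l$ is a uniform affine map $\mathbb F^{\cG(l)}\to\mathbb F$;
\item all other components are constant.
\end{itemize}
Thus $H(X)=M\bigl(|\cG|+\sum_l(|\cG(l)|+1)\bigr)\le L2^LM$. The value of $X_l$ at any fixed point is uniform, and its values at two distinct fixed points are independent.

Decoder $l$ outputs $a\in\mathbb F^{\cG(l)}$ and $\theta\in\mathbb F$, with distortion
\[
d_l=\sum_{S\in\cG(l)}\rho(x_S,a_S)+2M\cdot\mathbf 1\{\theta\ne x_l(a)\}.
\]
Decoder $\cL$ outputs $a\in\mathbb F^{\cG}$ and $\theta_1,\dots,\theta_L\in\mathbb F$, with distortion
\[
d_\cL=\mathbf 1\{\theta_l\ne x_l(a|_{\cG(l)})\text{ for some }l\}.
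\]
All other distortion measures, and their targets $D_K^*$, are zero.

\medskip
\textbf{Proof of (ii), the optimal rates}: For each $S\in\cG$, draw $V_S$ independently given $X$, with probabilities $2^{-\rho(X_S,v)-\lambda}$. Write $V_{\cG(l)}=(V_S)_{S\in\cG(l)}$. Then draw each $U_l\in\mathbb F$ independently, giving weight $1$ to $X_l(V_{\cG(l)})$ and weight $2^{-2M}$ to every other value. The total weight is $\zeta=1+(2^M-1)2^{-2M}$, and $U_l\ne X_l(V_{\cG(l)})$ with probability $\epsilon\le2^{-M}$. All other variables are constant. Decoder $l$ outputs $(V_{\cG(l)},U_l)$, and decoder $\cL$ outputs all the $V_S$ and $U_l$.

The $V_S$ are independent and uniform, and $U_l$ is uniform given all of them. In an order by decreasing size, the costs are therefore
\begin{align*}
c(V_S)&=M-\lambda-\E\rho(X_S,V_S),\\
c(U_l)&=M-\log\zeta-2M\epsilon.
\end{align*}
Let $R^*$ be the successive rate vector, let $D_l^*$ be the resulting side distortions, and let $D_\cL^*=L2^{-M}$. Then $(R^*,D^*)\in\RD_\cG$. Each cost is at most $M$, so $\sum_lR_l^*\le H(X)$. Also
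\[
R_l^*+D_l^*=\gamma_l:=|\cG(l)|(M-\lambda)+M-\log\zeta.
\]
By (\ref{eq:part}), every output $\hat x$ of decoder $l$ has $\E\,2^{-d_l(X,\hat x)}=2^{-\gamma_l}$. So (\ref{eq:dv}) gives $I(X;\hat X)+\E\,d_l(X,\hat X)\ge\gamma_l$ for every test channel. By Shannon's converse, every rate vector achievable at $D^*$ has $R_l\ge R_l^*$.

\medskip
\textbf{Proof of (ii), the converse}: Take a binned assignment that lacks every $S\in\cE$ and supports a tuple $(R,D)$, with $D$ arbitrary. Let $A_l=(A_{l,S})_{S\in\cG(l)}$ be the vector output by decoder $l$, and let $e_l$ be the probability that its tag is wrong. Let $A_0$ be the vector output by decoder $\cL$, and let $e_0=\E\,d_\cL$.

Write $X_{>T}$ for the components indexed by strict supersets of $T$, and $X_{-T}$ for all components other than $X_T$. For $l\in T$ define
\begin{align*}
j_{l,T}&=I(X_T;C_l|X_{>T}),\\
w_l&=R_l-\sum_{T\ni l}j_{l,T},\qquad w=\sum_lw_l,\\
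u_l&=j_{l,l}-M+1+2Me_l,\\
\delta&=w+\sum_lu_l+2Me_0.
\end{align*}
We will see that $\delta$ enters the rates linearly, while the savings on the deleted sets are only logarithmic in $\delta$. Since the components of $X$ are independent, conditioning on further components cannot decrease the mutual information between a component and any other variable. We use this fact throughout.

\emph{Step 1: Decoders learn little that they do not need.} Apply the chain rule to the components $X_T$, $T\ni l$, in order of decreasing size. If $X''$ is a collection of components that includes all of these, we get the first inequality below. Stopping before $T=\{l\}$ gives the second:
\begin{align}
R_l-I(X'';C_l)&\le w_l,\label{eq:w1}\\
R_l-I(X_{-l};C_l)&\le w_l+j_{l,l}.\notag
\end{align}
By (\ref{eq:b1}) and (\ref{eq:b2}), $R_l\ge I(X;C_l)$, so $w_l\ge0$. Now (\ref{eq:s1}) yields
\begin{align}
I(X_T;C_K|X_{-T})&\le w\quad\text{if }K\cap T=\emptyset,\label{eq:leak}\\
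I(X_l;C_\cL)&\le I(X_l;C_\cL|X_{-l})\le j_{l,l}+w.\label{eq:central}
\end{align}
For $K=\emptyset$, (\ref{eq:leak}) holds because $C_\emptyset$ is independent of $X$.

\emph{Step 2: The decoders nearly always agree.} Given $C_l$ and the event that the tag of decoder $l$ is right, $X_l$ is confined to a fraction $2^{-M}$ of its alphabet. Revealing whether this event occurs costs at most one bit. Hence
\[
j_{l,l}\ge I(X_l;C_l)\ge M(1-e_l)-1.
\]
It follows that $u_l\ge0$, and so $\delta\ge w\ge0$.

Let $p_l=\Pr\{A_l\ne A_0|_{\cG(l)}\}$. The set $C_\cL$ determines the outputs of both decoder $l$ and decoder $\cL$. If their tags for $X_l$ are both right, then $X_l$ is confined to a fraction $2^{-M}$ of its alphabet. If in addition $A_l\ne A_0|_{\cG(l)}$, the fraction is $2^{-2M}$. By the same reasoning,
\[
I(X_l;C_\cL)\ge M(1+p_l)-2M(e_l+e_0)-1.
\]
Comparing this with (\ref{eq:central}) gives
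\begin{equation}
Mp_l\le u_l+w+2Me_0\le\delta.\label{eq:agree}
\end{equation}

\emph{Step 3: A deleted set is quantized almost deterministically.} Fix $S\in\cE$ and $l\in S$. Put
\[
A=A_{l,S},\qquad B=\bigcap_{k\in S}C_k,\qquad\tilde B=(B,X_{>S}).
\]
For $k\in S$ we have $\Pr\{A\ne A_{k,S}\}\le p_l+p_k$. Fano's inequality and (\ref{eq:agree}) give $H(A|C_k)\le1+2\delta$. By (\ref{eq:s2}) and (\ref{eq:w1}),
\begin{equation}
H(A|X,B)\le L(1+3\delta).\label{eq:det}
\end{equation}

Next we remove from the conditioning the components $X_T$ with $T\not\supseteq S$. Call their collection $X^\flat$. For each such $T$ choose $k\in S\setminus T$. Since $B\subseteq C_k$, (\ref{eq:leak}) gives
\begin{align*}
I(X_T;A,B|X_{-T})&\le I(X_T;C_k|X_{-T})+H(A|C_k)\\
&\le1+3\delta.
\end{align*}
By the chain rule and the independence of the components,
\[
I(X^\flat;A,B|X_S,X_{>S})\le2^L(1+3\delta).
\]
Combining this with (\ref{eq:det}),
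\begin{align*}
H(A|X_S,\tilde B)&=H(A|X,B)+I(A;X^\flat|X_S,\tilde B)\\
&\le(L+2^L)(1+3\delta).
\end{align*}
The assignment lacks $S$, so $B$ is a function of $C_{\cL\setminus S}$. By (\ref{eq:leak}),
\[
I(X_S;\tilde B)\le I(X_S;C_{\cL\setminus S}|X_{-S})\le\delta.
\]

Lemma \ref{lem:prefix} therefore applies to $(X_S,A,\tilde B)$ with $1+\eta\le2^{L+3}(1+\delta)$. The pair $(A,\tilde B)$ is a function of $(C_l,X_{>S})$, so $j_{l,S}\ge I(X_S;A,\tilde B)$. Thus (\ref{eq:p2}) gives
\begin{equation}
j_{l,S}+\E\rho(X_S,A_{l,S})\ge M-\log(1+\delta)-L-9.\label{eq:deleted}
\end{equation}
For $S\in\cG\setminus\cE$ and $l\in S$, the left side of (\ref{eq:deleted}) is at least $M-\lambda$, by (\ref{eq:p1}).

\emph{Step 4: Summation.} Let $\Gamma=\sum_l(R_l+D_l)+2MD_\cL$. The definitions of $w_l$, $u_l$ and $\delta$ give
\[
\Gamma\ge\delta+L(M-1)+\sum_l\sum_{S\in\cG(l)}\bigl(j_{l,S}+\E\rho(X_S,A_{l,S})\bigr).
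\]
Exactly $N$ terms of the double sum obey (\ref{eq:deleted}) by virtue of $S\in\cE$, and the others are at least $M-\lambda$. As $\zeta\ge1$,
\[
\Gamma\ge\sum_l\gamma_l-L+N(\lambda-L-9)+\delta-N\log(1+\delta).
\]
The inequality $\log y\le y$ at $y=(1+\delta)/N$ shows that $\delta-N\log(1+\delta)\ge-1-N\log N$. Hence
\[
\Gamma\ge\sum_l\gamma_l-L-1+N(\lambda-L-9-\log N).
\]
This is a linear inequality in $(R,D)$ that does not depend on the assignment. It therefore holds on all of $\cB_\cE$. At $D=D^*$ we have $2MD_\cL^*\le L$, so
\[
\sum_l(R_l-R_l^*)\ge N(\lambda-L-9-\log N)-2L-1.
\]
Finally, $2\le N\le L2^{L-1}$ gives $\log N\le2L-2$ and $2L+1\le N(L+1)$. Together with $\lambda\ge\log M-1$, these yield (\ref{eq:lower}). The statement for $\RD_\cF$ follows from (\ref{eq:incl}). \hfill$\square$

\medskip
\textbf{Proof of (iii)}: By (\ref{eq:trivial}), each of the three constraints implies $R_\cG(D)\le Lh$. Part (i) then gives
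\[
\Delta_{\cF,\cG}(h)\le N\bigl(\log(1+Lh)+4\bigr)\le N(\log h+L+4).
\]
For the lower bound, suppose first that $h\ge L2^L$, and apply (ii) with $M=\lfloor h/(L2^L)\rfloor$. The example meets all three constraints, and $\log M\ge\log h-2L$. So $\Delta_{\cF,\cG}(h)\ge N(\log h-6L-9)$. If $h<L2^L$, this bound is negative, whereas a constant source shows that $\Delta_{\cF,\cG}(h)\ge0$. \hfill$\square$

\section{Conclusion}

For fixed $L$, we have determined to within a constant the largest sum-rate loss caused by deleting any family of shared codebooks from CMS. The loss can be arbitrarily large, but it is at most logarithmic in the sum rate. With $\cG=\cJ$, a single example has CMS optimal and all $2^L-L-1$ shared codebooks yielding their full logarithmic gains at once. The results compare single-letter regions, and the example relies on a large alphabet and designed distortion measures. They do not determine the gain for a particular source, such as the binary source under Hamming distortion. They also leave open whether the upper bound has an analogue for schemes with binning.

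\end{document}
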